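# Contest Architecture between the Weakest Link and the Best Shot

Claude

*Autonomous unpublished manuscript*

**Abstract.** When should efforts in a sequential contest be disclosed if the designer values their power mean with exponent $\rho$? Lowest, total, and highest effort correspond to $\rho=-\infty,1,\infty$. I study the exponents in between. Efforts are higher-order strategic substitutes with regular best responses, and either the marginal benefit of effort is linear, or it is analytic at its saturation point and the contest is large. For $\rho<1$, every optimal contest consists of one simultaneous group followed by single movers. For fixed $\rho$ and many players, the number of single movers is within one of $\rho^{-1}\log_2\frac1{1-\rho}$. For $\rho>1$ and nonzero curvature at saturation, large optimal contests open with single movers and end with pairs or with one group, depending on the sign of the curvature. With such curvature and any fixed $\rho>-1$ other than $1$, the simultaneous, first-mover, and sequential contests are all suboptimal once there are enough players.

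*JEL*: C72, C73, D63, D72

*Keywords*: contest design, sequential games, complementary efforts, Lorenz order

## 1 Introduction

The organizer of a contest usually cares both about how much effort is exerted and about how it is spread. A research sponsor who faces diminishing returns within each team prefers ten moderate projects to one large project and nine token ones. A firm whose workers perform complementary tasks may value the product of their efforts (Kremer, 1993). A sports promoter gains most from the stars, but gains something from everyone. A standard description of such preferences is the power mean, or CES aggregate, with exponent $\rho$. It runs from the weakest link through the sum to the best shot (Hirshleifer, 1983; Cornes, 1993).

Hinnosaar (2019a) considers a designer who chooses when to make past efforts public. He studies sixteen objectives, including lowest, total, and highest effort. In linear or large contests, he finds that all but one are served by a standard architecture: the simultaneous, first-mover, or sequential contest. This paper asks which architectures are optimal at the other values of $\rho$.

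There are $2^{n-1}$ contests with $n$ players, and a power mean depends on every individual effort. Equilibria generally have no closed form. The known linear approximation for large contests does not settle the comparison, because competing architectures are very close in value. For $\rho>1$ it in fact selects the wrong one. I therefore derive an expansion with a curvature term and an error that is uniform over all architectures.

The main finding concerns *late-disclosure contests*, in which one group moves simultaneously and the remaining players follow one at a time. Under the maintained regularity assumptions, each of them is more equal, in the Lorenz sense, than every other contest with at least its total effort. If the marginal benefit is linear, or analytic at saturation with $n$ large, they are the only optimal contests for all $\rho<1$. In linear contests, and in large ones with $\rho$ fixed, the first disclosure becomes worthwhile at the harmonic mean, $\rho=-1$. For $-1<\rho<1/2$ the designer should inform only the last player. In large contests this multiplies the product of efforts by about $e/2$ relative to no disclosure.

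For $\rho>1$ the sequential contest is optimal in the linear model, but this conclusion is fragile. Fix $\rho$ and let $n$ grow. Positive curvature at saturation, as in the Tullock contest, leads the designer to put more than half of the players in pairs. Negative curvature leads her to make only logarithmically many disclosures. In both cases, for large $n$, a list of fewer than $2n$ contests contains the optima for all exponents.

I rely on the equilibrium characterization of Hinnosaar (2024). Kahana and Klunover (2018) treat fully sequential Tullock contests. The linear model goes back to Daughety (1990) and Anderson and Engers (1992), and Hinnosaar (2019b, 2024) obtains it as the first-order limit of large contests. Pairs of followers first appear in Hinnosaar (2019a), who finds numerically that they maximize the highest effort in Tullock contests with at most twelve players. Objectives other than total effort have also been studied with other instruments, including subcontests (Moldovanu and Sela, 2006) and biases (Fu and Wu, 2020). I know of no earlier results on the timing of disclosures for the intermediate exponents.

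Section 2 sets up the model, Section 3 gives the results, and Section 4 collects them. The appendices contain the technical assumptions and all proofs.

## 2 Model

There are $n\ge3$ identical players. A *contest* $\mathbf n=(n_1,\dots,n_T)$ divides them, in order of arrival, into $T$ nonempty periods. Players in period $t$ see the cumulative effort of earlier periods and simultaneously choose efforts $x_i\ge0$. Player $i$ receives $x_ih(X)$, where $X=\sum_ix_i$.

The marginal benefit $h$ is smooth, has $h'<0$, and vanishes at a saturation point. I choose units so that $h(1)=0$ and $h'(1)=-1$. Appendix A states two maintained assumptions. One gives a unique subgame-perfect equilibrium $\mathbf x^*$, with total effort $X^*$. The other makes efforts higher-order strategic substitutes. **All results on large contests also assume that $h$ is analytic at $1$.** The three examples of Hinnosaar (2019a) meet these requirements.

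**Example 1 (Tullock Contest).** $h(X)=1/X-1$, so $h''(1)>0$.

**Example 2 (Linear Commons).** $h(X)=1-X$.

**Example 3 (Oligopoly with Concave Demand).** Before normalization, $h(X)=A-B^X$ with $A,B>1$. Here $h''<0$.

A contest is *optimal* if it maximizes

$$M_\rho(\mathbf x^*)=\Big(\frac1n\sum_i (x_i^*)^\rho\Big)^{1/\rho}$$

among $n$-player contests, where $\rho\in\mathbb R$ and $M_0$ is the geometric mean. Equivalently, it maximizes $\sum_i\phi(x_i^*)$, where $\phi(x)=(x^\rho-1)/\rho$, or $\phi=\log$ if $\rho=0$.

I write $1^k$ for $k$ consecutive periods with one player and $2^p$ for $p$ consecutive periods with two. The standard contests are the simultaneous $(n)$, the first-mover $(1,n-1)$, and the sequential $(1^n)$. The *late-disclosure contests* are $(n-k,1^k)$ for $0\le k\le n-1$. Among them is the *last-mover contest* $(n-1,1)$.

## 3 Optimal Contests

### 3.1 Order of Periods

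Reordering the periods leaves total effort unchanged (Hinnosaar, 2024), but it changes who exerts that effort. Of two adjacent groups, the earlier one exerts extra effort to discourage the later one. The total amount of this extra effort is the same in either order. It is spread thinly when the larger group goes first and concentrated when the smaller group does.

**Proposition 1 (Order of Periods).** *Every optimal contest has $n_1\ge\dots\ge n_T$ if $\rho<1$, and $n_1\le\dots\le n_T$ if $\rho>1$.*

### 3.2 Total Effort and Equality

Disclosures raise total effort, but they also create inequality. How much inequality is necessary? Take linear $h$ and twenty players. The simultaneous contest falls short of saturation by $1/21$. Both $(1,1,1,17)$ and $(17,1,1,1)$ cut the shortfall to $1/144$. In the former, one player exerts more than half of all effort. In the latter, nobody exerts more than $5.6$ percent.

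A contest *Lorenz dominates* another if, for each $j$, its $j$ lowest efforts make up a weakly larger share of total effort. It is then weakly more equal by every Lorenz-consistent index, including those of Gini and Atkinson (1970). Payoff shares equal effort shares, so the same holds for payoffs. The next result does not need a large contest.

**Proposition 2 (Lorenz Frontier).** *A late-disclosure contest Lorenz dominates every $n$-player contest with weakly higher total effort. If $h$ is linear, no other contest has this property.*

The one exception to the standard architectures in Hinnosaar (2019a), the minimizer $(2,1,\dots,1)$ of the highest payoff, belongs to this family.

### 3.3 Between the Weakest Link and the Sum

Proposition 2 does not solve the designer's problem. Late-disclosure contests offer only $n$ levels of total effort, and she may want a level between them. Indeed, concavity of the objective excludes nothing by itself. Any given contest maximizes $\sum_i[\min\{x_i,\underline x\}+\eta x_i]$ if $\underline x$ is its lowest effort and $\eta>0$ is small, because the lowest effort falls whenever total effort rises.

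Power means allow a sharper conclusion. Suppose that a contest begins with two groups of sizes $a\ge b\ge2$. Replacing them by $(a,b-1,1)$ raises total effort. Replacing them by $(a+b-1,1)$ gives up some total effort to enlarge the first group. The proof shows that one of these changes is always an improvement, however the remaining players are arranged.

**Proposition 3 (Late Disclosure).** *Suppose that $h$ is linear or that $n\ge N$, where $N$ depends only on $h$. For every $\rho<1$, every optimal contest is a late-disclosure contest.*

It remains to find the number $k$ of disclosures. Consider a large first group and take the effort of one member as the unit. Move one member to the end of the contest, making her the $k$-th single mover. The rest of the group replaces her unit of effort, while her own effort falls to $2^{-k}$. The designer gains about $1+\phi(2^{-k})$. This is positive exactly when $k$ is below

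$$K(\rho)=\frac1\rho\log_2\frac1{1-\rho},\qquad K(0)=\frac1{\log 2}.$$

The function $K$ increases from $0$ to $\infty$ on $(-\infty,1)$. It equals $1$ at $\rho=-1$, $2$ at $\rho=1/2$, and $3$ at $\rho\approx0.82$.

The gain can be sizable. In the four-player Tullock contest, simultaneous play gives four efforts of $3/16$. The last-mover contest gives three efforts of $25/108$ and one of $5/36$, whose product is $39$ percent higher.

**Proposition 4 (Number of Disclosures).**

1. *Let $h$ be linear. If $\rho<-1$, the simultaneous contest is the unique optimum. If $-1<\rho<1$, every optimal contest $(n-k,1^k)$ has $1\le k<K(\rho)$, and either $k>K(\rho)-2$ or $k=n-1$. In particular, the last-mover contest is the unique optimum for $-1<\rho\le1/2$.*
2. *For general $h$, fix $\rho<1$. If $n$ is large enough, every optimal contest $(n-k,1^k)$ has $K(\rho)-1\le k\le K(\rho)$. Moreover, the ratio of the products of efforts in the last-mover and simultaneous contests converges to $e/2$.*

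### 3.4 Between the Sum and the Best Shot

When $\rho>1$, the designer wants high efforts from the first few players. If $h$ is linear, these efforts do not depend on how later players are arranged. Later disclosures then add effort at no cost, and the sequential contest is optimal.

With curvature, the early players respond to the whole architecture. To leading order, they do so through the single number

$$R(\mathbf n)=\prod_{t=1}^T r(n_t),\qquad r(m)=\frac{1+2m}{(1+m)^2}.$$

A higher $R$ lowers their cumulative effort if $h''(1)>0$ and raises it if $h''(1)<0$. A pair contributes the factor $5/9$, slightly less than the $9/16$ of two single movers, so pairs make $R$ small. A single large group makes it large.

The designer balances this effect against the direct loss from ending the run of single movers after $j$ players, which is of order $2^{-j\rho}$. As $R$ is exponentially small with pairs and only polynomially small with a large group, the two cases have very different solutions.

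**Proposition 5 (Early Disclosure).** *If $h$ is linear, the sequential contest is the unique optimum for every $\rho>1$. If $h''(1)\ne0$, there is an $N$, depending only on $h$, such that the following holds for all $n\ge N$ and $\rho>1$.*

1. *If $h''(1)>0$, every optimal contest has the form $(1^j,2^p)$ with $j\ge1$ and $p\ge0$. For fixed $\rho$ and $n\to\infty$,*
$$j=\alpha(\rho)\,n+O(1),\qquad \alpha(\rho)=\frac{\log(9/5)}{2\rho\log2+\log(81/80)}.$$
2. *If $h''(1)<0$, every optimal contest has the form $(1^j,n-j)$ with $j\ge1$. For fixed $\rho$ and $n\to\infty$,*
$$j=\frac{\log n}{\log(3\cdot2^{\rho-2})}+O(1).$$

Note that $\alpha(\rho)<0.43$ for all $\rho>1$. The sequential contest maximizes total effort, but any fixed preference for concentration, however slight, puts most players of a large Tullock contest in pairs.

### 3.5 Private Disclosures

Could the designer do better by showing an effort to only some later players? Let her choose any acyclic observation network that is transitive, so that whoever observes a player also sees what that player saw. Hinnosaar (2019c) characterizes equilibria on such networks. They offer intermediate degrees of discouragement that public disclosures cannot produce. In the linear model this freedom has no value, because an audience that is best for one uninformed player is equally good for all of them.

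**Proposition 6 (Private Disclosures).** *If $h$ is linear, then for every $\rho$, some contest with public disclosures maximizes $M_\rho$ among all acyclic transitive observation networks.*

## 4 Conclusions

Table 1 summarizes the optimal architectures. For $-1<\rho<1$, a large contest should have a few disclosures, all at the end. For $\rho>1$, disclosures should be most frequent at the beginning.

| Exponent | $h''(1)>0$ | Linear $h$ | $h''(1)<0$ |
|---|---|---|---|
| $\rho<-1$ | Simultaneous | Simultaneous | Simultaneous |
| $-1<\rho<1/2$ | Last-mover | Last-mover | Last-mover |
| $1/2<\rho<1$ | $(n-k,1^k)$ | $(n-k,1^k)$ | $(n-k,1^k)$ |
| $\rho=1$ | Sequential | Sequential | Sequential |
| $\rho>1$ | $(1^j,2^p)$, $j\approx\alpha(\rho)n$ | Sequential | $(1^j,n-j)$, $j$ of order $\log n$ |

*Table 1: Optimal contests for fixed $\rho$ and large $n$, with $K(\rho)-1\le k\le K(\rho)$. The row $\rho=1$ is due to Hinnosaar (2024).*

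The thresholds $N$ are not explicit, and for $\rho>1$ I have not treated nonlinear $h$ with $h''(1)=0$. Also, for $\rho>1$ the advantage over the sequential contest vanishes as $n$ grows, and it does so exponentially fast when $h''(1)>0$.

# Appendices

## A Notation, Assumptions, and Useful Results

### A.1 Notation

Let $g_1=-h/h'$ and $g_{l+1}=-g_l'g_1$. Let $S_l(\mathbf n)$ be the $l$-th elementary symmetric polynomial of the period sizes, with $S_0=1$. Put $\mathbf n^t=(n_{t+1},\dots,n_T)$ and

$$f_t(X)=X-\sum_{l\ge1}S_l(\mathbf n^t)g_l(X).$$

In the variable $z=h(X)$, with $Y=h^{-1}$ and $D=z\,d/dz$, these definitions read

$$g_l=-D^lY,\qquad f_t=\prod_{s>t}(1+n_sD)\,Y.\tag{1}$$

Let $P=P(\mathbf n)=\prod_t(1+n_t)$. For player $i$ in period $t$, let

$$y_i=\prod_{s\le t}\frac1{1+n_s},\qquad q_i=\prod_{s\le t}\frac{1+n_s}{1+2n_s}.$$

The $y_i$ are the equilibrium efforts for linear $h$, and they sum to $1-1/P$. Since $1/r(m)\ge1+m/3$ and $1\le(1+m)r(m)\le2$,

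$$P\ge n+1,\qquad 1/P\le R\le 3/n,\qquad (1+n_1)R\le2.$$

### A.2 Technical Assumptions

Both assumptions are imposed on every contest being compared. The first is that of Hinnosaar (2019a), and I use it only through Theorem 1.

**Assumption 1.** Set $\underline X_T=0$. For each $t<T$, the function $f_t$ has a highest root $\underline X_t$ in $[\underline X_{t+1},1]$, is negative on $[\underline X_{t+1},\underline X_t)$, and has positive derivative on $[\underline X_t,1]$. Also $0<\underline X_0<1$.

**Assumption 2.** On $[X^*,1)$, we have $g_2>0$ and $g_3,\dots,g_T\ge0$.

The second is his strategic substitutes condition, with weak inequalities at higher orders, imposed from $X^*$ up to saturation. In Examples 2 and 3, $Y$ is a power series whose nonconstant coefficients are nonpositive, so both assumptions follow from (1).

For Example 1, Hinnosaar (2024, Proposition 1 and Corollary 1) establishes the characterization and shows that adding players or disclosures raises total effort. Hence $X^*\ge2/3$ and $g_2=X(1-X)(2X-1)>0$. Here $1-Y=zY$, so $g_l=z(1+D)^lY$ is $z$ times the function $f_0$ of the contest $(1^l)$. It is nonnegative above that contest's total effort, which is at most $X^*$ when $3\le l\le T$.

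### A.3 Useful Results

**Theorem 1 (Hinnosaar, 2024).** *Under Assumption 1 the equilibrium is unique, $X^*$ is the highest root of $f_0$, and a player in period $t$ exerts*

$$x_i^*=\sum_{l\ge0}S_l(\mathbf n^t)\,g_{l+1}(X^*).$$

For $\rho=1$, his argument gives the sequential contest as the unique optimum. Any other contest has $S_l\le\binom nl$, strictly for $l=2$, so its $f_0$ is positive from the sequential total upward.

**Theorem 2 (Hinnosaar, 2019c, linear case).** *Let $h(X)=1-X$. In an acyclic transitive network, let $U_i$ be the set of players who observe $i$, and define $w_i=1+\sum_{l\in U_i}w_l$. The equilibrium efforts are $x_i^*=w_i/(1+\sum_lw_l)$.*

**Lemma 1 (Uniform Expansion).** *Let $h$ be analytic at $1$, put $\gamma=h''(1)/2$, and write $x_i^*=y_i(1+e_i)$. As $n\to\infty$, uniformly over contests and players,*

$$e_i=\gamma R(1-2q_i)+O(R^2),\qquad \sum_iy_ie_i=O(R/P).$$

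*Proof.* Near zero, $Y(z)=\sum_l\gamma_lz^l$, where $\gamma_0=1$, $\gamma_1=-1$, $\gamma_2=\gamma$, and $|\gamma_l|$ grows at most geometrically. Let $R_l=P^{-l}\prod_t(1+ln_t)$. The arithmetic-geometric mean inequality gives $(1+lm)(1+m)^{l-2}\le(1+2m)^{l-1}$, so $R_l\le R^{l-1}$ for $l\ge2$.

Put $\zeta=Pz$. For large $n$ and $\zeta\in[0,2]$, (1) gives

$$f_0=\sum_l\gamma_lR_l\zeta^l=1-\zeta+\gamma R\zeta^2+O(R^2).$$

There is therefore a root in $(0,2)$, and every such root equals $1+\gamma R+O(R^2)$. The highest root in $X$ is the lowest in $\zeta$, so it is one of these. By Theorem 1,

$$\frac{x_i^*}{y_i}=-\sum_{l\ge1}l\gamma_lR_l\zeta^l\prod_{s\le t}\frac{1+n_s}{1+ln_s}=\zeta-2\gamma Rq_i\zeta^2+O(R^2),$$

which gives the first claim. The second follows from $X^*=1-\zeta/P+O(P^{-2})$ and $1/P\le R$. ∎

## B Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $h$.

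### B.1 Proof of Proposition 1 (Order of Periods)

Let periods $t$ and $t+1$ have sizes $a$ and $b$. By Theorem 1, swapping them changes neither $X^*$ nor the efforts in other periods. If $x$ is the effort in period $t+1$, the effort in period $t$ is $x+b\beta$, where

$$\beta=\sum_{l\ge0}S_l(\mathbf n^{t+1})g_{l+2}(X^*)>0.$$

In particular, efforts fall from one period to the next. The swap leaves $x$ and $\beta$ unchanged. The two periods contribute

$$(a+b)\phi(x)+ab\,\frac{\phi(x+b\beta)-\phi(x)}b$$

to the objective. The difference quotient is strictly decreasing in $b$ if $\rho<1$ and strictly increasing if $\rho>1$. So a swap improves any pair of periods that is in the wrong order. ∎

### B.2 Proof of Proposition 2 (Lorenz Frontier)

The $j$ lowest efforts belong to the last $j$ players. If $\mathbf m$ lists the numbers of these players in each period, their total effort is

$$L_j=\sum_{l=1}^jS_l(\mathbf m)g_l(X^*).$$

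This follows from Theorem 1 by induction on $j$, because including one more player from period $t$ raises $S_l(\mathbf m)$ by $S_{l-1}(\mathbf n^t)$. Moreover, $S_l(\mathbf m)\le\binom jl$, with equality if the $j$ players move one at a time.

Let hats refer to $(n-k,1^k)$, and suppose $X^*\ge\hat X^*$. By Assumption 2 and $g_l'=-g_{l+1}/g_1$, the functions $g_1,\dots,g_k$ are nonnegative and nonincreasing on $[\hat X^*,1)$. Thus for $j\le k$ we have $L_j\le\hat L_j$, and so $L_j/X^*\le\hat L_j/\hat X^*$. On $k\le j\le n$, the left side of this inequality is convex in $j$, the right side is affine, and both equal $1$ at $j=n$. It therefore holds for all $j$.

Now let $h$ be linear. Any other contest has $n_t\ge2$ for some $t\ge2$. Splitting that period raises total effort and leaves $y_1$ unchanged. This lowers the highest share, so the original contest does not Lorenz dominate the new one. ∎

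### B.3 Proof of Propositions 3 and 4 (Late Disclosure)

Put $\varepsilon=1-\rho$. In Steps 1 and 2, assume $-2\le\rho<1$ and, until the end of Step 2, $\rho\ne0$. By Proposition 1, it suffices to improve on every contest $\mathbf n=(a,b,\mathbf u)$ with $a\ge b\ge2$, where $\mathbf u$ may be empty.

**Step 1: An improvement for linear $h$.** Let $V(\mathbf n)=\sum_iy_i^\rho$, so that $V(\emptyset)=0$ and $V(m,\mathbf v)=(m+1)^{-\rho}[m+V(\mathbf v)]$. The gain from changing $\mathbf n$ to $\hat{\mathbf n}$ is $G=[V(\hat{\mathbf n})-V(\mathbf n)]/\rho$. Define

$$d=V(\mathbf u)+1-2^\rho,\qquad E=b\,\phi(1+1/b)-\phi(2).$$

Concavity gives $2\phi(3/2)-\phi(2)\le E\le1-\phi(2)$. Since $\phi''(x)=-\varepsilon x^{\rho-2}$, it follows that $\varepsilon/64\le E\le\varepsilon/2$. The recursion for $V$ yields

$$\begin{aligned}V(1,\mathbf u)&=1+2^{-\rho}d,\\ V(b-1,1,\mathbf u)&=b^\varepsilon+(2b)^{-\rho}d,\\ V(b,\mathbf u)&=b^\varepsilon+(b+1)^{-\rho}(d-\rho E).\end{aligned}\tag{2}$$

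Let $\sigma=[(a+1)(b+1)]^{-\rho}$ and $\tau=[2(a+b)]^{-\rho}$.

If $d\le0$, take $\hat{\mathbf n}=(a,b-1,1,\mathbf u)$. As $\phi(\frac{b+1}{2b})\le-1/4$,

$$G=\sigma\Big[E+d\,\phi\Big(\frac{b+1}{2b}\Big)\Big]\ge c\,\sigma(\varepsilon+|d|).\tag{3}$$

If $d>0$, take $\hat{\mathbf n}=(a+b-1,1,\mathbf u)$. Then

$$G=(a+1)^{-\rho}J+\sigma E+d\,\frac{\tau-\sigma}\rho,\qquad J=\frac{(a+b)^\varepsilon(a+1)^\rho-a-b^\varepsilon}\rho.$$

Here $J$ is the increase in $\sum\phi$ when $a$ numbers equal to $1$ and $b$ numbers equal to $1/b$ are all replaced by their mean. Averaging just one number of each kind already gains at least $\varepsilon/16$, so $J\ge\varepsilon/16$. Next,

$$\theta=\frac{(a+1)(b+1)}{2(a+b)}\ge\frac98,\qquad \frac{\tau-\sigma}\rho=\sigma\phi(\theta)=-\tau\phi(1/\theta)\ge c(\sigma+\tau).$$

Finally, $(a+1)^{-\rho}\ge c\tau$ because $b\le a$. Therefore

$$G\ge c(\sigma+\tau)(\varepsilon+|d|).\tag{4}$$

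**Step 2: The improvement survives curvature.** I claim that for large $n$, every $n$-player contest $(m,\mathbf v)$ satisfies

$$\Big|\sum_i[\phi(x_i^*)-\phi(y_i)]\Big|\le CR\,(m+1)^{-\rho}\big[\varepsilon\log n+|V(\mathbf v)-1|\big].\tag{5}$$

By Lemma 1, the $i$-th term is $y_i^\rho\phi(1+e_i)=y_i^\rho[e_i+O(\varepsilon R^2)]$. The remainders obey the bound because $\sum_iy_i^\rho=y_1^\rho[m+V(\mathbf v)]$ and $(m+1)R\le2$. For the main terms, write

$$\sum_iy_i^\rho e_i=\sum_i(y_i^\rho-y_1^{\rho-1}y_i)e_i+y_1^{\rho-1}\sum_iy_ie_i.$$

The coefficients in the first sum on the right are nonnegative and add up to $y_1^\rho[V(\mathbf v)-1+1/P(\mathbf v)]$. Each $e_i$ is $O(R)$, and the last term is $O(Ry_1^\rho/P(\mathbf v))$.

It remains to show that $1/P(\mathbf v)$ is at most twice the bracket in (5). This is immediate if $\varepsilon\log n\ge1$. Otherwise $\rho>1/2$, and concavity gives

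$$V(\mathbf v)\le n^\varepsilon\big(1-1/P(\mathbf v)\big)^\rho\le1+2\varepsilon\log n-\rho/P(\mathbf v).$$

This proves (5).

In both $(a,b,\mathbf u)$ and $(a,b-1,1,\mathbf u)$, the second period contributes a factor of at most $2/b$ to $R$. The other periods contain at least $n/2$ players, so $R\le12/(bn)$. By (2), the bracket in (5) is at most $Cb^\varepsilon(\varepsilon\log n+|d|)$. The error for these contests is thus at most $C\sigma(\varepsilon+|d|)(\log n)/n$. For $(a+b-1,1,\mathbf u)$, (2) and $R\le3/n$ give the bound $C\tau(\varepsilon+|d|)(\log n)/n$.

Hence, above a threshold for $n$ that is independent of $\rho$, the true gain is at least half of the lower bound in (3) or (4). For $\rho<0$ we always have $d>0$, so $\hat{\mathbf n}$ does not depend on $\rho$. Letting $\rho\uparrow0$ in (4) gives a strict gain at $\rho=0$ as well. This proves Proposition 3 for $-2\le\rho<1$.

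**Step 3: The best late-disclosure contest for linear $h$.** For real $k$, let $\eta_k=-\phi(2^{-k})$. This is increasing in $k$, with $\eta_K=1$. For integer $k$, we have $V(1^k)=\eta_k/\phi(2)$. Changing $(m+1,1^{k-1})$ to $(m,1^k)$ therefore raises the objective by

$$(m+2)^{-\rho}\Big[\Big(m+\frac{\eta_k}{\phi(2)}\Big)\phi\Big(1+\frac1{m+1}\Big)-\eta_k\Big].$$

With $\chi(\mu)=1/\phi(1+1/\mu)$, this has the sign of

$$\int_1^{m+1}[1-\eta_k\chi'(\mu)]\,d\mu.\tag{6}$$

Substituting $1+1/\mu=e^{2v}$ gives $\chi'(\mu)=(\rho\sinh v/\sinh\rho v)^2$, read as a limit at $\rho=0$. Since $v\coth v$ is increasing on $(0,\infty)$, $\chi'$ strictly decreases to $1$ if $|\rho|<1$ and strictly increases to $1$ if $\rho<-1$. Also,

$$\chi'(1)=\frac{2^{-\rho}}{2\eta_1^2},\qquad \eta_1\chi'(1)=\frac1{2\phi(2)}.$$

If $\rho<-1$, then $\phi(2)<1/2$, so (6) is negative for all $k\ge1$.

If $|\rho|<1$, then $\phi(2)>1/2$, so (6) is positive for $k=1$. It is negative for $k\ge K$. For $k\le K-1$, we have $\eta_k\le\eta_{K-1}=2^\rho(1-\eta_1)$, and hence

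$$\eta_k\chi'(\mu)\le\frac{1-\eta_1}{2\eta_1^2}<1,$$

because $\eta_1>1/2$. So (6) is positive for these $k$. This gives part 1 of Proposition 4 for $\rho\ge-2$.

**Step 4: The best late-disclosure contest for large $n$.** Fix $\rho<1$, and let $\psi(u)=\phi(u)-(u-1)\le0$. The designer equivalently maximizes

$$\Psi(n,k)=\sum_i\phi(nx_i^*)=\sum_i\psi(nx_i^*)-n(1-X^*).$$

For fixed $k$, Lemma 1 shows that $n(1-X^*)\to2^{-k}$ and that $n$ times the effort of the $l$-th single mover tends to $2^{-l}$. Subtracting these efforts from $X^*$ gives $nx_1^*=1+O(1/n)$. The first period thus contributes $O(1/n)$ to $\sum\psi$, and

$$\Psi(n,k)\to-1+\sum_{l=1}^k[1+\phi(2^{-l})].\tag{7}$$

The $y_i$ halve from one single mover to the next. So for large $n$ and any $k$, at most two single movers have $nx_i^*\in[3/4,4/3]$. It follows that $\Psi(n,k)\le-c(k-2)$, with $c>0$ depending on $\rho$. The optimal $k$ is therefore bounded and eventually maximizes (7), which means $K-1\le k\le K$. At $\rho=0$, we get $\Psi(n,1)-\Psi(n,0)\to1-\log2$. This gives part 2 of Proposition 4 for $\rho\ge-2$.

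**Step 5: Exponents below $-2$.** Since $K(-2)<1$, the simultaneous contest is uniquely optimal at $\rho=-2$ if $h$ is linear or $n$ is large. Lowering $\rho$ leaves its power mean unchanged and cannot raise that of any other contest. It is therefore uniquely optimal for all $\rho<-2$, with the same threshold for $n$. ∎

### B.4 Proof of Proposition 5 (Early Disclosure)

Now put $\varepsilon=\rho-1$ and $\delta=\min\{\varepsilon,1\}$. The designer maximizes the $\ell^\rho$ norm $\|\mathbf x^*\|$. By Proposition 1, an optimal contest is $(1^j,\mathbf v)$, where $0\le j\le n$ and all periods of $\mathbf v$ have at least two players.

**Step 1: Linear $h$.** Say that $\hat{\mathbf n}$ is *ahead of* $\mathbf n$ if $\Delta_i=\sum_{l\le i}(\hat y_l-y_l)\ge0$ for all $i$. In that case, convexity of the norm, summation by parts, and $\|\mathbf y\|\le1$ give

$$\|\hat{\mathbf y}\|-\|\mathbf y\|\ge\sum_{i=1}^n(y_i^\varepsilon-y_{i+1}^\varepsilon)\Delta_i\ge0,\qquad y_{n+1}=0.\tag{8}$$

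Within a period of size $m$, the *residual* $1-\sum_{l\le i}y_l$ falls linearly to $1/(m+1)$ of its initial value. Splitting the period lowers the residual at the split and at the end of the period, and it multiplies $P$ by at least $4/3$. The new contest is therefore ahead, with $\Delta_n\ge1/(4P)$. As $y_n=1/P$, every split raises $\|\mathbf y\|$ by at least $P^{-\rho}/4$. This proves the linear case.

**Step 2: A general error bound.** By the mean value theorem, there is a $\boldsymbol\xi$ between $\mathbf y$ and $\mathbf x^*$ such that $\|\mathbf x^*\|-\|\mathbf y\|=\sum_i(1-\delta\lambda_i)y_ie_i$, where

$$\lambda_i=\frac{1-(\xi_i/\|\boldsymbol\xi\|)^\varepsilon}\delta.$$

For large $n$ we have $\xi_i\ge y_i/2$, so $0\le\lambda_i\le2\log(1/y_i)$. Also $1/P\le P^{-\rho}+\delta(\log P)/P$. Lemma 1 therefore gives, uniformly over contests and $\rho>1$,

$$\|\mathbf x^*\|=\|\mathbf y\|-\delta\sum_i\lambda_iy_ie_i+o(P^{-\rho}+\delta R).\tag{9}$$

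Since $\sum_iy_i\log(1/y_i)\le\log(n+1)$, the sum in (9) is $O((\log n)/n)$.

**Step 3: Optimal contests begin with single movers.** Consider any sequence with $n\to\infty$ and $\rho\to\bar\rho\in[1,\infty]$. Constants may now depend on $\bar\rho$. Call a sequence of contests *regular* if its number $j$ of initial single movers satisfies $2^{-j}\log n\to0$ when $\bar\rho<\infty$, or eventually $j\ge1$ when $\bar\rho=\infty$.

I claim that optimal contests are regular. Sequential contests clearly are. For a non-sequential optimum, let $G$ be the gain in $\|\mathbf y\|$ from switching to the sequential contest. Optimality and (9) give $G\le C\delta(\log n)/n+o(P^{-\rho})$. Since $G\ge P^{-\rho}/4$, we get $G\le C\delta(\log n)/n$.

If $\bar\rho<\infty$, first split periods to reach $(1^j,2,1^{n-j-2})$ and then split the pair. For this last split, the term $i=j+2$ in (8) has $y_i=2^{-j}/3$, $y_{i+1}\le y_i/2$, and $\Delta_i=2^{-j}/12$. Thus

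$$G\ge c\,\delta\,2^{-j\rho},\tag{10}$$

and regularity follows. If $\bar\rho=\infty$, then $j=0$ would give $G\ge1/2-3^{-\varepsilon/\rho}\to1/6$, which is impossible.

**Step 4: The curvature term.** There is a $\kappa>0$, depending only on $\bar\rho$, such that along every regular sequence

$$\|\mathbf x^*\|=\|\mathbf y\|-\gamma\kappa\delta R+o(P^{-\rho}+\delta R).\tag{11}$$

By (9), it suffices to show that $R^{-1}\sum_i\lambda_iy_ie_i\to\gamma\kappa$.

Suppose $\bar\rho<\infty$. The terms with $i>j$ contribute $O(2^{-j}(j+\log n))=o(1)$. For $i\le j$, we have $y_i=2^{-i}$ and $q_i=(2/3)^i$. As $\xi_i\to2^{-i}$ and $\|\boldsymbol\xi\|\to(2^{\bar\rho}-1)^{-1/\bar\rho}$, each $\lambda_i$ has a limit $\bar\lambda_i$. These limits strictly increase in $i$, including at $\bar\rho=1$, where $\bar\lambda_i=i\log2$. Lemma 1 and dominated convergence give

$$\kappa=\sum_{i\ge1}\bar\lambda_i(2^{-i}-2\cdot3^{-i}).$$

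The terms in parentheses sum to zero and are positive for $i\ge2$, so $\kappa>0$.

Suppose $\bar\rho=\infty$. Since $y_1=1/2$ and all other $y_i\le1/4$, we have $\lambda_1\to0$, while $\lambda_i\to1$ uniformly in $i\ge2$. By Lemma 1, $\sum_{i\ge2}y_ie_i=-y_1e_1+o(R)=\gamma R/6+o(R)$. So $\kappa=1/6$.

If no threshold $N$ worked for all $\rho>1$, there would be a sequence of optimal contests of the wrong form with $n\to\infty$ and $\rho$ converging in $[1,\infty]$. The next two steps rule this out. None of the changes used reduces $j$, so (11) applies to the modified contests too.

**Step 5: Positive curvature.** Let $\gamma>0$, and suppose some period has size $b\ge3$. Splitting it into $(1,b-1)$ multiplies $R$ by

$$\frac34\Big(1+\frac{2b^2-1}{2b^3+b^2}\Big)\le\frac{20}{21}.$$

By Step 1 and (11), the objective rises by at least

$$P^{-\rho}/4+\gamma\kappa\delta R/21-o(P^{-\rho}+\delta R).$$

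This is eventually positive, a contradiction.

**Step 6: Negative curvature.** Let $\gamma<0$, and suppose $\mathbf v$ begins with two periods of sizes $2\le a\le b$. Splitting off one player changes $R$ by a bounded factor and cannot be profitable. Step 1 and (11) therefore imply $P^{-\rho}=O(\delta R)$.

Replace $(a,b)$ by $(1^s,a+b-s)$, where $s$ is the least positive integer with

$$\pi=\frac{(a+1)(b+1)}{2^s(a+b+1-s)}\le1.$$

Then $2\le s\le a$, and minimality gives $\pi>1/2$.

The new contest is ahead of the old one. Each of its first $s$ new players halves the residual, which is the fastest possible decline. After $a$ and after $a+b$ of these players, the new residual is $\pi$ times the old one. Both residuals are affine between positions $s$ and $a$, and between positions $a$ and $a+b$.

Since $(1+2m)/(1+m)$ is increasing and $a+b-s\ge b$,

$$\frac{\hat R}R\ge\Big(\frac32\Big)^s\pi\,\frac{a+1}{2a+1}.$$

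This bound is always at least $81/80$:

- If $s=2$, then $\pi$ is nondecreasing in $b$, so the bound is at least $9(a+1)^3/[16(4a^2-1)]$. This equals $81/80$ for $a=2$ and $36/35$ for $a=3$, and it exceeds $1125/1024$ for $a\ge4$.
- If $s=3$, minimality gives $(a-3)(b-3)>4$. So either $a=4$ and $b\ge8$, or $a=5$ and $b\ge6$, or $a\ge6$. Here $\pi$ increases in both sizes, so it is at least $9/16$, $7/12$, or $49/80$, respectively. The bound is then at least $135/128$, $189/176$, or $1323/1280$.
- If $s\ge4$, the bound exceeds $81/64$.

By (8) and (11), the objective rises by at least $|\gamma|\kappa\delta(\hat R-R)-o(\delta\hat R)$. This is eventually positive, a contradiction.

**Step 7: The number of single movers.** Fix $\rho>1$, and let $\Theta(u)$ denote a quantity between $cu$ and $Cu$. The first $j$ efforts alone bring $\|\mathbf y\|$ within $C2^{-j\rho}$ of $(2^\rho-1)^{-1/\rho}$. The gap is also at least $c2^{-j\rho}$. This is immediate if $j=n$, and otherwise it follows from (10), whose derivation did not use optimality. Since $P^{-\rho}\le R$, (11) becomes

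$$\|\mathbf x^*\|=(2^\rho-1)^{-1/\rho}-\Theta(2^{-j\rho})-\gamma\,\Theta(R).\tag{12}$$

If $\gamma>0$, then $R=(5/9)^{n/2}(81/80)^{j/2}$. One loss in (12) falls geometrically in $j$ and the other rises geometrically, and $2^{-j\rho}=R$ at $j=\alpha(\rho)n$. Comparison with a feasible $j$ within one of this value shows that the optimum has $j=\alpha(\rho)n+O(1)$.

If $\gamma<0$, then $R=\Theta\big((3/4)^j/(n-j+1)\big)$. Let $j_0=\log n/\log(3\cdot2^{\rho-2})$, so that $2^{-j_0\rho}=(3/4)^{j_0}/n$. If $j$ exceeds $\lceil j_0\rceil$ by a large enough constant, the last two terms of (12) sum to at least $c(3/4)^{j_0}/n$. The optimum must do at least as well. Positivity of this sum forces $j\ge j_0-O(1)$, and the requirement $R\ge c(3/4)^{j_0}/n$ forces $j\le j_0+O(1)$. ∎

### B.5 Proof of Proposition 6 (Private Disclosures)

Let $\rho\ge1$, and number the players by decreasing effort. Everyone in $U_i$ has a lower weight than $i$, so Theorem 2 gives $x_i^*\le1-\sum_{l\le i}x_l^*$. By induction, the $i$ highest efforts sum to at most $1-2^{-i}$. The sequential contest attains all these bounds. It is therefore optimal, directly for $\rho=1$ and by the argument for (8) when $\rho>1$.

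For $\rho<1$, I use a symmetrization in the manner of Zykov (1949). Let $v$ be the highest value of $M_\rho$ over networks. By Theorem 2, every network satisfies

$$\frac1n\sum_i\phi(w_i)\le\phi\Big(v\Big(1+\sum_iw_i\Big)\Big),$$

with equality exactly at the optima. The right side is concave in $\sum_iw_i$, so it lies below its tangent at an optimal network. Hence there is a $\lambda$ such that every network maximizing $\sum_i[\phi(w_i)-\lambda w_i]$ is optimal.

Take such a maximizer and a player $i$ who observes nobody. Suppose another player $l$ also observes nobody. Giving $l$ the audience $U_i$, or giving $i$ the audience $U_l$, preserves acyclicity and transitivity and changes only that player's weight. Neither change can raise the sum, so the two players' summands are equal. We may thus give $l$ the audience $U_i$ and remain at a maximizer.

Do this, in order of arrival, for every other player outside $U_i$. When her turn comes, such a player observes nobody. By transitivity she observes no member of $U_i$, and all earlier players outside $U_i$ now have the audience $U_i$.

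The result is an optimal network in which $m\ge1$ players move simultaneously and are observed by all the others. Each of them exerts $1/(m+1)$. The others exert the equilibrium efforts of their own subnetwork, divided by $m+1$. By induction on the number of players, with the cases of at most two players immediate, this subnetwork can be replaced by a contest with public disclosures without lowering $M_\rho$. ∎
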